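\documentclass[a4paper,11pt]{article}
\usepackage[margin=80pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Serial}{\textsc{Serial}}
\newcommand{\Batch}{\textsc{Batch}}

\title{The Price of Restricted Adaptivity\\ in Stochastic Min-Sum Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\delta$-delay and $\tau$-shift policies of Sagnol and Schmidt genannt Waldschmidt may move a waiting job to another machine only after a notice period, or only at periodic times. For the expected makespan on $m$ identical machines they lose a factor $O(\log\log m)$ when their parameter is of the order of the optimum. We determine their loss for the expected total weighted completion time of independent jobs. Suppose the parameter is at most $\kappa$ times the optimal weighted average completion time. For every $m\ge3$ and $\kappa>0$, the worst-case ratio between the best policy of either class and the best non-anticipatory policy lies between $m$ and $m(1+2\sqrt\kappa)^2$. As $\kappa\to0$, the ratio therefore tends to $m$ and not to $1$. The lower bound holds for identical machines and unit weights, and the upper bound holds for unrelated machines with precedence constraints. Our instances use rare, very long processing times to force an order on independent jobs, and their size is doubly exponential in a polynomial of $m$. Superpolynomial size is necessary: with $n$ jobs on identical machines and no precedence constraints, the ratio is $O((1+\kappa)\log^2n)$. Both upper bounds transform a given policy and make no claim on running time.
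\end{abstract}

\section{Introduction}

A schedule is often announced before it is carried out, and changing it takes time. A patient, for example, cannot be sent to another operating room without notice. Sagnol and Schmidt genannt Waldschmidt~\cite{SS21} introduced two classes of policies that model this. They showed that, for the expected makespan, these classes recover much of the advantage of full adaptivity over a fixed assignment, and they asked what happens for other objectives, machine environments and job characteristics. We answer this question for the weighted sum of completion times. Much of the approximation theory of stochastic scheduling was developed for this objective, and fixed assignments can be arbitrarily bad for it.

In the problem $P\,||\,\E[\sum w_jC_j]$ we are given $n$ jobs and $m$ identical machines. Job $j$ has a weight $w_j>0$ and a random processing time $P_j\ge0$ of finite expectation. The processing times are independent, their distributions are known, and preemption is not allowed. We write $S_j$ and $C_j$ for the start and completion time of $j$, and $W:=\sum_jw_j$. The \emph{cost} of a policy is $\E[\sum_jw_jC_j]$. A \emph{non-anticipatory} policy bases each decision on what it has observed so far~\cite{MRW84}. It may leave machines idle and use random bits. Let $\OPT$ be the infimum of the cost of such policies. On \emph{unrelated} machines, job $j$ has a processing time $P_{ij}$ for each machine $i$, and different jobs are independent.

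\begin{definition}[$\delta$-delay and $\tau$-shift policies~\cite{SS21}]
Both are non-anticipatory policies that assign every job to a machine before time $0$ and start a job only on its current machine. A \emph{$\delta$-delay policy} can move an unstarted job at any time $t$, after which that job cannot start before $t+\delta$. A \emph{$\tau$-shift policy} can move unstarted jobs at the integer multiples of $\tau$ only.
\end{definition}

We use the conventions of the lower bounds in~\cite{SS21}. A job of length zero needs an idle machine, and its completion is observed at once. The moves of a shift policy at time $k\tau$ precede all starts at that time. Simultaneous starts are regarded as taking place one after another. All our results hold for both classes, so we write $\delta$ for either parameter and $\OPT_\delta$ for the infimum of the cost in either class. The natural unit for $\delta$ is the optimal weighted average completion time.

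\begin{definition}[Price of restricted adaptivity]
For $\kappa>0$, let $\rho(m,\kappa)$ be the supremum of $\OPT_\delta/\OPT$ over all instances with $m$ identical machines and all $0<\delta\le\kappa\cdot\OPT/W$.
\end{definition}

For fixed assignments the corresponding ratio is infinite for every $m\ge2$. Take $n\ge2m$ jobs of unit weight, each of length $1$ with probability $n^{-2}$ and $0$ otherwise. Any fixed assignment costs at least $1/(4m)$, while list scheduling costs at most $2/n$. At the other end, the restriction disappears from any single instance as $\delta\to0$. One might therefore expect that $\rho(m,\kappa)\to1$ as $\kappa\to0$. We show that this is false.

\subparagraph{Related Work}
For the makespan on identical machines, the loss of delay and shift policies is $\Theta(\log\log m)$ when the parameter is of the order of the optimal expected makespan~\cite{SS21}. Alem\'an Espinosa et al.~\cite{AGIOS26} study another form of limited adaptivity for the makespan, in which a few machines are reserved for each job.

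For min-sum objectives, M\"ohring, Schulz and Uetz~\cite{MSU99} obtained guarantees that are linear in an upper bound $\Delta$ on the squared coefficients of variation. Skutella, Sviridenko and Uetz~\cite{SSU16} achieved such guarantees on unrelated machines by fixed assignments, and showed that fixed assignments can lose a factor $\Omega(\Delta)$. Eberle et al.~\cite{EFMM19} proved a lower bound of $\Omega(\Delta^{1/4})$ for index policies. For unit weights, Im, Moseley and Pruhs~\cite{IMP15} gave a list policy with ratio $O(\log^2n+m\log n)$, and Gupta, Moseley and Zhou~\cite{GMZ23} obtained $\sqrt m\cdot\operatorname{polylog}n$ for Bernoulli jobs. Computing the optimal cost is \#P-hard~\cite{MPUZ26}. To our knowledge, the only min-sum guarantees published for delay and shift policies are those inherited from fixed assignments.

Closest to our question are the results of Antoniadis et al.~\cite{AHSU25} and Hwang~\cite{Hwa26} on Bernoulli jobs. They show that confining a policy to time grids costs only a factor $1+\varepsilon$ if the grids are adapted to the job sizes. Hwang also gives an $m$-approximation for Bernoulli jobs and shows that list policies lose a factor $\Omega(\log n)$ on two machines. His lower bound has many scales of rare long jobs, each equally costly when it blocks all machines, and an adaptive policy that escapes by reordering its list. Our construction shares these two ingredients. A delay or shift policy can also reorder after a rare event, however, so they do not by themselves give a lower bound for our classes.

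\subparagraph{Our Contribution}
Our main result is the following.

\begin{theorem}\label{thm:main}
For all $m\ge3$ and $\kappa>0$ we have $m\le\rho(m,\kappa)\le m(1+2\sqrt\kappa)^2$. In particular,
\[
\lim_{\kappa\to0}\rho(m,\kappa)=m .
\]
Moreover, $\rho(m,\kappa)=\Theta(m(1+\kappa))$ for $0<\kappa\le2^m$, with absolute constants.
\end{theorem}

The lower bound needs only unit weights, and the upper bound allows unrelated machines and precedence constraints. The limit is therefore exactly $m$ for every problem between $P\,||\,\E[\sum C_j]$ and $R\,|\,prec\,|\,\E[\sum w_jC_j]$. Restricted adaptivity makes the loss of fixed assignments finite and independent of the distributions. But a delay that is negligible compared with the average completion time can still cost as much as running the short jobs one at a time.

The main new tool is a way to impose an order on \emph{independent} jobs. We arrange the jobs in layers and choose the tails of their distributions so that every policy of small cost must start almost all of one layer before it gets far into the next. A fully adaptive policy obeys this order at almost no cost. A restricted policy has to wait whenever part of a layer is queued behind a running job.

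Our instances are very large. We also prove that the ratio is $O((1+\kappa)\log^2n)$ on identical machines without precedence constraints. In terms of $n$, this is exponentially smaller than the ratio $\Omega(n/m)$ of fixed assignments in the example above.

\subparagraph{Organization}
Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bound. Theorem~\ref{thm:main} follows from Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}. Section~\ref{sec:conclusion} lists open questions. Two lemmas needed only for the bound in terms of $n$ are proved in the appendix.

\section{Upper Bound}\label{sec:upper}

We convert an arbitrary policy into a restricted one, with a guarantee for every job.

\begin{theorem}\label{thm:serial}
Consider $m$ unrelated machines, possibly with precedence constraints, and let $\delta,\varepsilon>0$. For every non-anticipatory policy $\Pi$ with completion times $C_j$, there is a randomized policy that is both $\delta$-delay and $\delta$-shift and whose completion times satisfy
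\[
\E[C'_j]\le(1+\varepsilon)\,m\,\bigl(\E[C_j]+4\delta/\varepsilon\bigr)\qquad\text{for all }j.
\]
\end{theorem}

\begin{theorem}\label{thm:batch}
For $n\ge2$ jobs on identical machines without precedence constraints, the same statement holds with the bound $\E[C'_j]\le O(\log^2n)\cdot(\E[C_j]+\delta)$.
\end{theorem}

Multiplying by $w_j$, summing over $j$ and choosing $\varepsilon=2\sqrt\kappa$ gives the following. For given weights, the random bits can be fixed without increasing the cost.

\begin{corollary}\label{cor:upper}
Let $\delta\le\kappa\cdot\OPT/W$. In the setting of Theorem~\ref{thm:serial} we have $\OPT_\delta\le m(1+2\sqrt\kappa)^2\,\OPT$. In the setting of Theorem~\ref{thm:batch} we also have $\OPT_\delta=O((1+\kappa)\log^2n)\cdot\OPT$.
\end{corollary}

We begin with Theorem~\ref{thm:serial}. The policy $\Pi$ may react to every tiny job, and we cannot pay $\delta$ for each reaction. We therefore use the familiar device of feeding a policy with simulated data. The lengths of short jobs are replaced by samples drawn in advance, so that only long jobs can cause an unforeseen reaction.

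Let $\ell:=4\delta/\varepsilon$. A job is \emph{long} if its processing time on the machine that executes it exceeds $\ell$, and \emph{short} otherwise. For all $i,j$, draw an independent sample $Q_{ij}$ from the distribution of $P_{ij}$ conditioned on $P_{ij}\le\ell$. If this event has probability zero, put $Q_{ij}:=0$. Let $\tilde P_{ij}:=Q_{ij}$ if $P_{ij}\le\ell$, and $\tilde P_{ij}:=P_{ij}$ otherwise. The \emph{virtual run} is the run of $\Pi$ on $\tilde P$. Each $\tilde P_{ij}$ is distributed as $P_{ij}$, the jobs are independent, and $\Pi$ sees each job on one machine only. Hence the virtual run has the distribution of a true run of $\Pi$.

Suppose the virtual run starts the jobs $j_1,\dots,j_n$ in this order, on machines $i_1,\dots,i_n$ and at times $s_1\le\dots\le s_n$. Put $s_0:=0$. A job running in the virtual run is \emph{young} during its first $\ell$ time units and \emph{old} afterwards. Let $a(s)$ be the amount of virtual time in $[0,s]$ during which at least one old job is running.

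The \emph{forecast at step $k$} continues the virtual run from the start of $j_k$ under two assumptions: $j_k$ and all unstarted jobs are short, and the long jobs currently running never finish. The forecast defines a queue for each machine. Jobs that it never starts are appended arbitrarily.

\begin{definition}[Policy \Serial]
The initial queues are those of the forecast at step $1$. For $k=1,\dots,n$:
\begin{enumerate}
\item Wait for $a(s_k)-a(s_{k-1})$ time units.
\item If $j_k$ is not first in the queue of $i_k$, wait for the next multiple of $\delta$, replace the queues by those of the forecast at step $k$, and wait another $\delta$ time units.
\item Start $j_k$ on $i_k$, and wait until it completes or has run for $\ell$ time units.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:feasible}
\Serial{} is a feasible non-anticipatory policy, and it is both $\delta$-delay and $\delta$-shift. Its start times satisfy
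\begin{equation}\label{eq:serial}
S'_{j_k}\le a(s_k)+(1+\varepsilon)\sum_{h<k}\min\{P_{i_hj_h},\ell\}.
\end{equation}
\end{lemma}

\begin{proof}
The policy carries out item 1 by advancing a virtual clock from $s_{k-1}$ until $\Pi$ starts a job. The clock moves at unit speed while an old job is running, and instantaneously otherwise. We check that the necessary information is available. By item 3, the policy knows which started jobs are short. These have completed in reality, and their virtual lengths are known samples. Now let $j_h$ be long, and let the virtual clock show a time $s\le s_h+P_{i_hj_h}$. The real time since the start of $j_h$ is at least
\[
\ell+\max\{0,s-s_h-\ell\}\ge s-s_h .
\]
So the completion of $j_h$ is observed by the time the virtual run needs it. In particular, every job that is complete in the virtual run is complete in reality. When $j_k$ is started, machine $i_k$ is therefore idle and the predecessors of $j_k$ are complete. Jobs are moved only at multiples of $\delta$, and nothing starts within $\delta$ time units after a move.

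A forecast agrees with the virtual run until a long job starts or completes there. Each replacement of the queues can thus be charged to such an event since the previous forecast. A long job is charged at most twice, and a replacement takes at most $2\delta$ time units. Up to step $k$, item 2 therefore takes at most $4\delta=\varepsilon\ell$ per long job among $j_1,\dots,j_{k-1}$. Adding the time spent in items 1 and 3 gives~\eqref{eq:serial}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:serial}]
Fix a job $j$, and let $k$ be its random position. For $j'\ne j$, the event that the virtual run starts $j'$ on machine $i$ before it starts $j$ is independent of $(P_{ij'},Q_{ij'})$. Hence the expectation of the sum in~\eqref{eq:serial} does not change if $P$ is replaced by $\tilde P$.

After this replacement, the sum is the total time for which $j_1,\dots,j_{k-1}$ are young. At any virtual time, the number of young jobs, plus one if there is an old job, is at most $m$. At most $m-1$ of these jobs are still running when $j_k$ starts. Therefore
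\[
a(s_k)+\sum_{h<k}\min\{\tilde P_{i_hj_h},\ell\}\le ms_k+(m-1)\ell ,
\]
and $\E[S'_j]\le(1+\varepsilon)m(\E[S_j]+\ell)$. The machine of $j$ has the same distribution under both policies and is chosen independently of the processing times of $j$. So the expected processing time of $j$ is the same as well.
\end{proof}

We turn to Theorem~\ref{thm:batch}. We may assume $2\le m<n$, since Theorem~\ref{thm:serial} covers $m=1$, and for $m\ge n$ every job can have its own machine. Let $t_j:=\E[C_j]+\delta$. We may assume that these numbers are finite, as jobs with $t_j=\infty$ can be scheduled last. As in~\cite{IMP15,GMZ23}, we work through nested batches and bound the time needed to start each of them. Draw independent uniform numbers $\xi_j\in[\frac1{2n},1]$, and let
\[
A(T):=\{j: t_j/\xi_j\le T\},\qquad A_k:=A(2^k\delta)\quad(k=0,1,\dots).
\]

\begin{definition}[Policy \Batch]
Time is divided into rounds of length $3\delta$. At the beginning of a round, take the least $k$ for which $A_k$ contains unstarted jobs. Send these jobs to independent, uniformly random idle machines, in uniformly random order. During the middle third of the round, each of these machines starts the jobs it has received as early as possible. No other job is started. If no machine is idle, the round is skipped.
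\end{definition}

A set $A$ of jobs is \emph{$L$-light} if $\sum_{j\in A}\min\{P_j,L\}<mL$. This property is preserved when $L$ grows or $A$ shrinks. Let $\Lambda(A)$ be the infimum of all $L>0$ for which $A$ is $L$-light. The next two lemmas are proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:light}
For every $T>0$ we have $\E[\Lambda(A(T))]=O(T\log n)$. Moreover, $\Lambda(A\cup\{j\})\le2\max\{\Lambda(A),P_j\}$ for every set $A$ and job $j$.
\end{lemma}

\begin{lemma}\label{lem:rounds}
Fix all processing times and all $\xi_j$. The expected time until \Batch{} has started all jobs of $A_k$ is $O(\Lambda(A_k)+(k+1)\delta\log n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Condition on $\xi_j$. Let $k$ be least with $j\in A_k$, and put $T:=2^k\delta\le2t_j/\xi_j$. The conditioning does not affect the distribution of $A(T)\setminus\{j\}$, and $\E[P_j]\le T$. By Lemma~\ref{lem:light}, the conditional expectation of $\Lambda(A_k)$ is $O(T\log n)$. Since $(k+1)\delta\le T$, Lemma~\ref{lem:rounds} gives $\E[C'_j\mid\xi_j]=O(T\log n)$. Finally, $\E[1/\xi_j]=O(\log n)$.
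\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section the machines are identical and all weights are $1$.

\begin{theorem}\label{thm:lower}
For all $m\ge3$ and $\kappa>0$ we have $\rho(m,\kappa)\ge\max\{m,\ \frac{m}{6e}\,\kappa^{1-1/m}\}$, even for unit weights.
\end{theorem}

We take $\delta=1$ and use only the following property of the two classes. The bound therefore also holds for policies that reorder the jobs on each machine at will and learn each processing time when the job starts.

\begin{observation}\label{obs:frozen}
For a $1$-delay or $1$-shift policy and every integer $k\ge0$, there is an assignment $\pi_k$, determined before any job starts at a time $\ge k$, such that every job $j$ started during $[k,k+1)$ runs on machine $\pi_k(j)$.
\end{observation}

For a shift policy, $\pi_k$ is the assignment after the moves at time $k$. For a delay policy, it is the assignment before these moves.

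The instance depends on a real number $\mu>0$ and four further parameters $D,G,\eta,N$. Given $m$ and $\mu$, we choose $D$, $G$, $1/\eta$ and $N$ \emph{in this order}, each a sufficiently large integer in terms of the previous ones, with $N$ divisible by $D$. Let $d$ be the least prime with $d\ge(G+1)^m$.

\begin{definition}[Instance $I$]
There is a \emph{group} of $N$ jobs for each element of $\{1,\dots,D\}\times\F_d^2$. The groups with first coordinate $l$ form \emph{layer} $l$. A layer has $n_0:=d^2N$ jobs, and $n=Dn_0$. A group $u=(l,\alpha,\beta)$ with $l\ge2$ has the $d$ \emph{parents} $(l-1,x,\alpha x+\beta)$, $x\in\F_d$, and is a \emph{child} of each of them. The \emph{family} $F_u$ consists of $u$ and its parents.

Identify the groups of layers $2,\dots,D$ with the numbers $1,\dots,K$ in any order. Put $L_0:=1$ and
\[
c:=\frac1{d\sqrt G},\qquad\nu_u:=\eta^u,\qquad L_u:=c\,\nu_u^{-m}\qquad(u=1,\dots,K).
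\]
Jobs receive \emph{marks}, all independently:
\begin{itemize}
\item every job receives mark $0$ with probability $\mu/n$;
\item every job of group $u$ receives mark $u$ with probability $G\nu_u/N$;
\item every job in a parent of $u$ receives mark $u$ with probability $\nu_u/(dN)$.
\end{itemize}
The processing time of a job is the largest $L_u$ over its marks $u$, and $0$ if it has none.
\end{definition}

The marks $u\ge1$ are called \emph{rare}. For small $\eta$ we have $1<L_1<\dots<L_K$. The expected number of marks $u$ is $(G+1)\nu_u$, so the probability $p_0$ that there is no rare mark satisfies $p_0\ge1-2(G+1)\eta$. Every group has at most $d$ children. Two distinct groups lie in at most one common family, because two points of $\F_d^2$ lie on at most one line.

The idea is as follows. If $m$ jobs with mark $u$ are started, every remaining job waits until time $L_u$. We will see that a policy can largely confine this damage to $F_u$. If the parents are started before $u$, they suffer only when all $m$ marks are their own. The expected damage to the family is then of order $Nc\,(d+(G+1)^m)\approx N/\sqrt G$. If $u$ is started first, one of its marks can combine with $m-1$ marks of the parents, and the damage is of order at least $Nc\,dG=N\sqrt G$. The correct order is thus almost free, and the wrong order is prohibitively expensive.

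We now state the three main lemmas. Let
\[
\varphi(\mu):=\min\Bigl\{\frac{\mu}{2m},\ \frac{\mu^m}{(m+1)!}\Bigr\}.
\]

\begin{lemma}\label{lem:opt}
Let $m\ge3$ and $\varepsilon>0$. If the parameters are sufficiently large, there is a non-anticipatory policy for $I$ with $\E[\sum_jC_j+C_{\max}]\le n(\varphi(\mu)+\varepsilon)$.
\end{lemma}

For any policy, the \emph{clean run} is its run on the processing times obtained by deleting all rare marks. It depends only on the marks $0$ and the random bits of the policy. Let $b:=n_0/D$, and let $\sigma_l$ be the moment of the clean run just after the $b$-th start of a job of layer $l$. Layer $l<D$ is \emph{overtaken} if more than $b$ of its jobs are unstarted at $\sigma_{l+1}$. Let $q$ be the probability that some layer is overtaken.

\begin{lemma}\label{lem:order}
Every non-anticipatory policy for $I$ has cost at least $\dfrac{q\,n\sqrt G}{4D^2(2mD)^m}$.
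\end{lemma}

\begin{lemma}\label{lem:stall}
Every $1$-delay or $1$-shift policy for $I$ has cost at least
\[
p_0\,n\Bigl(1-\frac1D\Bigr)^2\,\frac{D(p-q)}2,\qquad\text{where}\quad p:=1-\exp\Bigl(-\frac\mu D\Bigl(1-\frac{2m+2}D\Bigr)\Bigr).
\]
\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\mu,\varepsilon>0$, and consider a $1$-delay or $1$-shift policy for $I$. If $q\ge D^{-2}$, its cost is at least $n\mu$ by Lemma~\ref{lem:order}, as $G$ is large in terms of $D$. If $q<D^{-2}$, its cost is at least $n(\mu/2-\varepsilon)$ by Lemma~\ref{lem:stall}, since $Dp\to\mu$ as $D\to\infty$ and $p_0\to1$ as $\eta\to0$.

Add one job of deterministic length $(n+1)/\kappa$ to $I$. The new instance has $\OPT/W\ge1/\kappa$, so $\delta=1$ is admissible in the definition of $\rho(m,\kappa)$. A restricted policy for the new instance yields one for $I$, by idling in place of the new job. So it still costs at least $n(\mu/2-\varepsilon)$. Running the new job after the policy of Lemma~\ref{lem:opt} shows that $\OPT\le n(\varphi(\mu)+\varepsilon+2/\kappa)$. As $\varepsilon$ is arbitrary,
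\[
\rho(m,\kappa)\ge\frac{\mu/2}{\varphi(\mu)+2/\kappa}\qquad\text{for every }\mu>0 .
\]
For $\mu\to\infty$ the right-hand side tends to $m$. For $\mu=((m+1)!/\kappa)^{1/m}\ge\frac me\kappa^{-1/m}$ it is at least $\mu\kappa/6$.
\end{proof}

We prove the lemmas starting with the one that enforces the order. Policies of infinite cost can be ignored, so we assume that all jobs are eventually started.

\begin{proof}[Proof of Lemma~\ref{lem:order}]
By the choice of parameters, $d\ge2D^3$, $p_0\ge\frac12$ and $N\ge2mD$. Fix the marks $0$ and the random bits so that some layer $l$ is overtaken. It suffices to show that the expected cost over the rare marks is at least $b\sqrt G/(4(2mD)^m)$, since $b=n/D^2$.

Let $X$ be the set of the first $b$ jobs of layer $l+1$ started in the clean run. Let $U$ be the set of jobs of layer $l$ that are unstarted at $\sigma_{l+1}$, so $|U|>b$. For a group $u$ of layer $l+1$, let $U_u$ consist of the jobs of $U$ in the parents of $u$. Call $u$ \emph{good} if $|U_u|\ge dN/(2D)$.

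For uniformly random $(\alpha,\beta)\in\F_d^2$, the values $\alpha x+\beta$ with $x\in\F_d$ are uniform and pairwise independent. For a uniformly random group $u$ of layer $l+1$, the quantity $|U_u|/(dN)$ is thus an average of $d$ pairwise independent variables in $[0,1]$. Its mean is $|U|/n_0>1/D$, and its variance is at most $1/(4d)$. By Chebyshev's inequality, the fraction of groups that are not good is at most $D^2/d\le1/(2D)$. So at least $b/2$ jobs of $X$ lie in good groups.

Fix such a job $z$, let $u$ be its group, and put $r:=|U_u|\ge m$. For each $Y\subseteq U_u$ with $|Y|=m-1$, consider the outcome in which the jobs of $Y\cup\{z\}$ have mark $u$ and there is no other rare mark. Different pairs $(z,Y)$ give different outcomes, and this one has probability at least
\[
\frac12\cdot\frac{G\nu_u}{N}\Bigl(\frac{\nu_u}{dN}\Bigr)^{m-1}.
\]
The run on this outcome agrees with the clean run until $z$ starts, because the clean run starts $z$ before every job of $U$. A job of $U_u$ that starts after all jobs of $Y$ is therefore preceded by $m$ jobs of length $L_u$, and its start time is at least $L_u$.

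We count these jobs. Number the jobs of $U_u$ by $1,\dots,r$ in the order in which this run starts them, and let $R(Y)$ be the set of numbers given to $Y$. The map $Y\mapsto R(Y)$ is injective. Indeed, the runs for $Y\ne Y'$ agree up to the first start of a job in their symmetric difference. That job has the same number in both runs, and this number lies in exactly one of $R(Y)$ and $R(Y')$. Hence $R(Y)$ ranges over all $(m-1)$-subsets of $\{1,\dots,r\}$, and the number of delayed jobs, summed over $Y$, is at least
\[
\sum_Y\bigl(r-\max R(Y)\bigr)=\binom rm\ge\Bigl(\frac{dN}{2mD}\Bigr)^m .
\]
The outcomes belonging to $z$ thus contribute at least
\[
\frac12\cdot\frac{G\nu_u}{N}\Bigl(\frac{\nu_u}{dN}\Bigr)^{m-1}\Bigl(\frac{dN}{2mD}\Bigr)^mL_u=\frac{Gcd}{2(2mD)^m}=\frac{\sqrt G}{2(2mD)^m}
\]
to the expected cost. Summing over at least $b/2$ jobs $z$ completes the proof.
\end{proof}

Next we show that a restricted policy which respects the order loses about one time unit for each job of length $1$.

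\begin{proof}[Proof of Lemma~\ref{lem:stall}]
We work in the clean run, where the jobs independently have length $1$ with probability $\mu/n$ and length $0$ otherwise. Let $T_l$ be the time of $\sigma_l$. Let $\mathcal E_l$ be the event that more than $b$ jobs of layer $l$ start at time $\lfloor T_l\rfloor+1$ or later. We claim that $\Pro(\mathcal E_l)\ge p$.

Condition on the run up to $\sigma_l$. This determines $k:=\lfloor T_l\rfloor$ and the assignment $\pi_k$ of Observation~\ref{obs:frozen}. Consider the starts of jobs of layer $l$ after $\sigma_l$ and before time $k+1$. Call such a start \emph{exposed} if, after it, more than $b$ unstarted jobs of layer $l$ are assigned to the same machine by $\pi_k$. If an exposed job has length $1$, none of those jobs can start before time $k+1$, so $\mathcal E_l$ occurs.

Suppose that $\mathcal E_l$ does not occur. Then there are at least $n_0-2b$ starts under consideration, and on each machine at most $b+1\le2b$ of them are not exposed. So there are at least $n_0-(2m+2)b$ exposed starts, all of jobs of length $0$. Whether a start is exposed is known before the length of the job is seen. Therefore
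\[
1-\Pro(\mathcal E_l)\le(1-\mu/n)^{n_0-(2m+2)b}\le1-p,
\]
which proves the claim.

If layer $l$ is not overtaken, at least $n_0-b\ge b$ of its jobs have started by $\sigma_{l+1}$, so $T_{l+1}\ge T_l$. If $\mathcal E_l$ occurs as well, one of the late jobs has started by $\sigma_{l+1}$, so $\lfloor T_{l+1}\rfloor\ge\lfloor T_l\rfloor+1$. Hence, if no layer is overtaken, $T_l$ is at least the number of events among $\mathcal E_1,\dots,\mathcal E_{l-1}$ that occur. It follows that $\E[T_l]\ge(l-1)(p-q)$.

At least $n_0-b$ jobs of layer $l$ start at time $T_l$ or later. The expected cost of the clean run is thus at least
\[
(n_0-b)\binom D2(p-q)=n\Bigl(1-\frac1D\Bigr)^2\,\frac{D(p-q)}2 .
\]
With probability $p_0$, independently of the clean run, there is no rare mark, and then the true run is the clean run.
\end{proof}

It remains to exhibit a good unrestricted policy. Call a started job \emph{suspect} if it is still running or has completed with a length greater than $1$.

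\begin{definition}[Policy $\Pi^*$]
List the jobs by increasing layer and apply list scheduling, with the following exception. If a job of positive length has just been started and some family contains $m-1$ suspect jobs, then \emph{pause}: start nothing for one time unit. If after the pause no family contains $m-1$ suspect jobs, resume. Otherwise fix $m-1$ such jobs, and let $\mathcal C$ be the set of groups $v$ whose family $F_v$ contains all of them. Reorder the unstarted jobs as follows:
\begin{enumerate}
\item the jobs outside $\bigcup_{v\in\mathcal C}F_v$;
\item the jobs of the groups in $\bigl(\bigcup_{v\in\mathcal C}F_v\bigr)\setminus\mathcal C$;
\item the jobs of the groups in $\mathcal C$, by decreasing layer.
\end{enumerate}
Then apply list scheduling to the new list, and never pause again.
\end{definition}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $Z$ be the total number of marks. Let $H_j$ be the $m$-th largest length among the jobs started before $j$, or $0$ if there are fewer than $m$ of them. The pauses take at most $Z$ time units. At any other time before $S_j$ all machines are busy, and one of them runs a job of length at most $H_j$. Hence
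\begin{equation}\label{eq:crude}
S_j\le Z+ZH_j\le2Z\max\{1,H_j\}.
\end{equation}
Similarly, $C_{\max}\le Z+\sum_jP_j$. The expectations of $Z$ and $\sum_jP_j$ are bounded independently of $N$, so $\frac1n\E[\sum_jP_j+C_{\max}]\to0$ as $N\to\infty$. It remains to bound $\frac1n\sum_j\E[S_j]$.

Call an outcome \emph{$u$-pure} if it has exactly $m$ rare marks and all of them equal $u$. We distinguish three kinds of outcomes. The constants in $O(\eta)$ may depend on $m,\mu,D,G$, but not on $N$. We use repeatedly that conditioning on the presence of $s$ given marks raises $\E[Z]$ by at most $s$.

\medskip\noindent\emph{No rare mark.}
Call two jobs with mark $0$ a \emph{close pair} if they lie in the same layer or in adjacent layers. If there is no close pair, there is no pause, because $m-1\ge2$. The $j$-th job of the list then starts at time $\lfloor X_j/m\rfloor$, where $X_j\sim\operatorname{Bin}(j-1,\mu/n)$ counts the marks $0$ before it. We have $\lfloor X_j/m\rfloor\le\min\{X_j/m,\binom{X_j}m\}$, and
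\[
\frac1n\sum_j\frac{\E[X_j]}m\le\frac\mu{2m},\qquad
\frac1n\sum_j\E\binom{X_j}m=\frac1n\binom n{m+1}\Bigl(\frac\mu n\Bigr)^m\le\frac{\mu^m}{(m+1)!}.
\]
These outcomes contribute at most $\varphi(\mu)$. The expected number of close pairs is at most $2Dn_0^2(\mu/n)^2=2\mu^2/D$. By~\eqref{eq:crude}, the outcomes with a close pair and no rare mark contribute at most $4(\mu+2)\mu^2/D$.

\medskip\noindent\emph{Some rare mark, but not pure.}
The expected number of rare marks is $O(\eta)$. By~\eqref{eq:crude}, jobs with $H_j\le1$ contribute $O(\eta)$ over all outcomes with a rare mark, including the pure ones.

Now let $H_j=L_u$ with $u\ge1$, in an outcome that is not $u$-pure. Then there are $m$ marks $\ge u$ of which one is $>u$, or there are $m$ marks $u$ and one further rare mark. The expected number of marks $\ge u$ is at most $2(G+1)\nu_u$, and that of marks $>u$ is at most $2(G+1)\eta\nu_u$. So the expected number of such sets of marks is $O(\eta)\nu_u^m$. By~\eqref{eq:crude}, the contribution is $\sum_uO(\eta)\nu_u^mL_u=O(\eta)$.

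\medskip\noindent\emph{Pure outcomes.}
Consider a $u$-pure outcome, and let $z_1,\dots,z_m$ be the jobs with mark $u$ in the order of the original list. After a pause, only jobs of length greater than $1$ are suspect, so the list is not reordered before $z_{m-1}$ starts. That start causes a pause, after which the list is reordered on the basis of $z_1,\dots,z_{m-1}$. We have $u\in\mathcal C$, and only the jobs after $z_m$ in the new list have $H_j>1$.

If $z_1,\dots,z_{m-1}$ meet two different groups, then $\mathcal C=\{u\}$. If they all lie in one group $v$, then $\mathcal C$ contains no groups other than $v$ and its children, so $|\mathcal C|\le d+1$. If moreover $v=u$, then $u$ is the last group of the new list. Finally, if $z_m$ lies in a parent of $u$, then all of $z_1,\dots,z_m$ lie in parents of $u$, because the original list is ordered by layer. This leaves the following four cases. The last column bounds the number of groups that contain a job after $z_m$ in the new list.
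\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|l}
$z_m$ lies in & $z_1,\dots,z_{m-1}$ & probability at most & groups at most\\\hline
$u$ & not all in one parent & $(G+1)^m\nu_u^m$ & $1$\\
$u$ & all in one parent & $G\nu_u^m/d$ & $d+1$\\
a parent & not all in one parent & $\nu_u^m$ & $d+1$\\
a parent & all in one parent & $\nu_u^m/d$ & $(d+1)^2$
\end{tabular}
\end{center}
The probabilities are union bounds. The expected number of marks $u$ is $G\nu_u$ in group $u$ and $\nu_u/d$ in each parent. In the second and fourth rows we used $d(\nu_u/d)^{m-1}\le\nu_u^{m-1}/d$, which holds since $m\ge3$.

Because $d\ge(G+1)^m\ge2G$, the products of the last two columns sum to at most $8d\nu_u^m$. Given the rare marks, $Z$ has expectation $m+\mu$. By~\eqref{eq:crude} and $KN\le n$, the jobs with $H_j>1$ in pure outcomes contribute at most
\[
\frac1n\sum_{u=1}^K8d\nu_u^m\cdot N\cdot2(m+\mu)L_u\le16(m+\mu)cd=\frac{16(m+\mu)}{\sqrt G}.
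\]

\medskip\noindent Altogether,
\[
\frac1n\sum_j\E[S_j]\le\varphi(\mu)+\frac{4(\mu+2)\mu^2}D+\frac{16(m+\mu)}{\sqrt G}+O(\eta),
\]
and the lemma follows from the order in which the parameters are chosen.
\end{proof}

\begin{remark}\label{rem:size}
For fixed $\kappa$, a ratio of $m/2$ is reached with $\mu=O(m)$, $D=m^{O(1)}$ and $G=m^{O(m)}$. Then $d$, $K$ and $1/\eta$ can be taken to be $m^{O(m^2)}$, and $N=\eta^{-O(mK)}$. Thus $\log\log n=O(m^2\log m)$. By Corollary~\ref{cor:upper}, every instance on identical machines with this ratio has $n\ge2^{\Omega(\sqrt m)}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the weighted sum of completion times on $m\ge3$ machines, the worst-case loss of delay and shift policies tends to exactly $m$ as their parameter becomes negligible compared with the optimal average completion time. The two classes thus do not approach full adaptivity uniformly over instances, even on three identical machines. They do improve greatly on fixed assignments. For constant $\kappa$ their loss is $O(m)$ for all distributions, and $O(\log^2n)$ on identical machines without precedence constraints.

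Three questions remain open. First, our construction identifies a family from two long jobs while a machine is still free, so it says nothing for $m=2$, where the limit lies between $1$ and $2$. Second, for identical machines and constant $\kappa$, the worst-case loss as a function of $n$ alone lies between $(\log\log n)^{1/2-o(1)}$ and $O(\log^2n)$, by Remark~\ref{rem:size} and Corollary~\ref{cor:upper}. Third, our jobs have many possible lengths, and we do not know whether the loss is bounded by a constant for two-point distributions.

\appendix
\section{Omitted proofs of Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
We begin with the second statement. Let $A$ be $L$-light and $P_j\le L$. Then $A$ contains $h<m$ jobs longer than $L$, and its other jobs have total length less than $(m-h)L$. Hence
\[
\sum_{i\in A\cup\{j\}}\min\{P_i,2L\}<2hL+(m-h)L+L\le2mL,
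\]
so $A\cup\{j\}$ is $2L$-light.

For the first statement we may take the $\xi_j$ uniform on $(0,1]$. Indeed, the event that all $\xi_j\ge\frac1{2n}$ has probability at least $\frac12$, so conditioning on it at most doubles the expectation. Let $J:=\{j:t_j\le T\}$ and $A:=A(T)$. Then $A$ arises from $J$ by deleting each job $j$ independently with probability $t_j/T$. We may assume that some job of $J$ has positive expected length, as otherwise $\Lambda(A)=0$.

Fix $L>0$ and put $Y_j:=\min\{P_j,L\}$. Under $\Pi$, job $j$ is processed for at least $Y_j(1-S_j/L)$ time units during $[0,L]$. These amounts sum to at most $mL$. If $A$ is not $L$-light, it follows that
\[
\sum_{j\in J}\frac{Y_jS_j}L\ge\sum_{j\in J}Y_j-mL\ge\sum_{j\in J\setminus A}Y_j .
\]
The left-hand side is always nonnegative, and $S_j$ is independent of $P_j$. Taking expectations gives
\[
\sum_{j\in J}\E[Y_j]\,\frac{t_j}L\ \ge\ \sum_{j\in J}\E[Y_j]\,\frac{t_j}T\,\Pro\bigl(A\setminus\{j\}\text{ is not $L$-light}\bigr).
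\]
So for some $j\in J$ the last probability is at most $T/L$. Also $\Pro(P_j>L)\le T/L$ by Markov's inequality. By the first paragraph, $A$ is $2L$-light with probability at least $1-2T/L$. Thus $\Pro(\Lambda(A)>L)\le4T/L$ for all $L>0$.

For large $L$ we use $m\ge2$. If $A$ is not $L$-light, then $y:=\sum_{j\in J}Y_j/L\ge2$, and so $\sum_{i\ne j}Y_iY_j/L^2\ge y^2-y\ge2$, where $i,j$ range over $J$. Markov's inequality yields $\Pro(\Lambda(A)>L)\le(nT/L)^2$. Therefore
\[
\E[\Lambda(A)]\le T+\int_T^{n^2T}\frac{4T}L\,dL+\int_{n^2T}^\infty\Bigl(\frac{nT}L\Bigr)^2dL=(2+8\ln n)T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
Let $L:=\Lambda(A_k)+\delta$, so that $A_k$ is $L$-light. Call a job of $A_k$ \emph{large} if it is longer than $L$, and \emph{small} otherwise. There are $m-g$ large jobs for some $g\ge1$, and the small jobs have total length less than $gL$.

Consider a round at whose beginning $A_k$ has unstarted jobs. Only jobs of $A_k$ have been started so far. Let $f$ be the number of idle machines, and let $h\ge g$ be $m$ minus the number of large jobs already started.

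If $f<h/2$, more than $g/2$ machines are running small jobs. No job starts in the last third of a round, so job $j$ is running at the beginning of at most $P_j/\delta$ rounds. There are thus at most $2L/\delta$ rounds with $f<h/2$.

Now let $f\ge h/2$. Let $R$ be the set of jobs distributed in this round, and put $y_j:=\min\{P_j/\delta,1\}$ and $y:=\sum_{j\in R}y_j$. A job is started if the $y$-values of the jobs before it on its machine sum to less than $1$. Generate the random order by independent uniform keys in $[0,1]$. Given that the key of $j$ is $x$, this sum has expectation at most $xy/f$. By Markov's inequality, $j$ is started with probability at least $\int_0^1\max\{0,1-xy/f\}\,dx$. This is at least $\frac12$ if $y\le f$, and equals $f/(2y)$ if $y>f$. One of three cases applies.
\begin{itemize}
\item $y\le f$. Then $\ln(1+|R|)$ decreases by at least $\frac14$ in expectation. For each of the batches $0,\dots,k$, the expected number of such rounds is at most $4\ln(n+1)$.
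\item $y>f$, and small jobs contribute at least $y/2$ to $y$. The expected total length of the small jobs started is at least $\delta f/4\ge\delta g/8$. The expected number of such rounds is at most $8L/\delta$.
\item $y>f$, and large jobs contribute at least $y/2$ to $y$. The expected number of large jobs started is at least $f/4\ge h/8$, so $\ln h$ decreases by at least $\frac18$ in expectation. The expected number of such rounds is at most $8\ln m$.
\end{itemize}
In total, the expected number of rounds is at most $10L/\delta+8\ln m+4(k+1)\ln(n+1)$. Each round takes $3\delta$ time units, and $m<n$.
\end{proof}

\end{document}
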